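# An Exact 1/2 Approximation for Box-Constrained DR-Submodular Maximization from a Constant Expected Number of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio 1/2 is optimal for maximizing a continuous DR-submodular function over an $n$-dimensional box. The DR-DoubleGreedy algorithm of Bian (2019) attains it by solving $2n$ one-dimensional problems in $n$ sequential steps. Parallel variants attain $1/2-\epsilon$ with $\tilde O(1/\epsilon)$ rounds of gradient evaluations.

We show that the error-free guarantee of DR-DoubleGreedy can be met in expectation with a *constant expected number of gradient evaluations in total*. Deterministically, $O(\log(1/\epsilon))$ evaluations of the function and its gradient give $1/2-\epsilon$, and $O(\log n)$ give exactly $1/2$. Both deterministic bounds are optimal up to constants, even for quadratic objectives. No smoothness or Lipschitz parameter enters. The main tool is a local-global relation with ratio 1/2 whose slack pays for the error of taking steps of constant size.

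## 1. Introduction

> *It is futile to do with more what can be done with fewer.* (William of Ockham)

This paper concerns the problem

$$\max_{x\in[a,b]} f(x), \tag{P}$$

where $[a,b]\subseteq\mathbb R^n$ is a box and $f$ is continuous, DR-submodular and in general non-monotone. Examples are DR-submodular quadratic programs, multilinear extensions of submodular set functions, and the mean field objective (ELBO) of a log-submodular model.

### 1.1 What Does a 1/2 Approximation Cost?

Let $x^*$ be an optimal solution, and put

$$V:=\tfrac12 f(x^*)+\tfrac14[f(a)+f(b)],\qquad \Delta:=f(x^*)-\tfrac12[f(a)+f(b)]\ \ge 0 .$$

Bian (2019, Theorem 6.4) proves that DR-DoubleGreedy returns a value of at least $V-5\delta/4$ if each of its $2n$ one-dimensional subproblems is solved within $\delta/n$; see also Bian, Buhmann and Krause (2019). The constant 1/2 cannot be raised with subexponentially many queries (Feige, Mirrokni and Vondrák, 2011). What can be improved is the cost of reaching $V$.

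We count calls to a first-order oracle, which returns $f(x)$ and $\nabla f(x)$ at one point $x$. For non-negative $f$, a value of $V-\epsilon\Delta$ is a $(1/2-\epsilon)$-approximation.

### 1.2 Contributions and Structure

1. We give an algorithm whose output has expected value at least $V$, with no error term. Its expected number of oracle calls is an absolute constant (Theorem 5.1).
2. Without randomization, it reaches $V-\epsilon\Delta$ in $O(\log(1/\epsilon))$ calls, and a variant reaches $V$ in $O(\log n)$ calls (Theorem 5.1 and Corollary 5.2).
3. We show that a deterministic $(1/2-\epsilon)$-approximation needs $\Omega(\log\min\{1/\epsilon,n\})$ calls on quadratic objectives (Proposition 3.1).

Section 2 gives notation and related work, and Section 3 states the lower bound. Section 4 presents the local-global relation, from which Section 5 derives the algorithm. Section 6 concludes. Full proofs are in Section 7.

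## 2. Background

### 2.1 Notation

After rescaling, the box is $[0,1]^n$. A scalar written in place of a vector denotes the constant vector. Products, inequalities, maxima $\vee$ and minima $\wedge$ of vectors are coordinate-wise, and $e_i$ is the $i$-th basis vector.

We assume that $f$ is continuous on $[0,1]^n$ and differentiable on $(0,1)^n$. The gradient may be unbounded, as it is for the ELBO, and $f$ may take negative values. DR-submodularity means

$$f(x+w)-f(x)\ \ge\ f(y+w)-f(y)\qquad\text{for } x\le y,\ w\ge0, \tag{1}$$

whenever these points lie in the box. Consequently $f$ is submodular, it is concave along non-negative directions, and $\nabla f$ is antitone (Bian, 2019, Chapter 3). For an interior point $c$, (1) and concavity give

$$\begin{aligned}
f(y)-f(x)&\le\langle\nabla f(c),y-x\rangle &&\text{if } c\le x\le y,\\
f(y)-f(x)&\ge\langle\nabla f(c),y-x\rangle &&\text{if } x\le y\le c.
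\end{aligned}\tag{2}$$

### 2.2 Related Work

**Sequential algorithms.** Double greedy is due to Buchbinder, Feldman, Naor and Schwartz (2012). For (P), Niazadeh, Roughgarden and Wang (2018) obtain 1/2 up to an additive error by binary search on partial derivatives. Buchbinder and Feldman (2024) obtain $1/2-\epsilon$ from $O(n\log(n/\epsilon))$ function values without a Lipschitz assumption. For general down-closed constraints, the optimal ratio was recently characterized by Chen, Gao, Lin, Sun and Zhang (2026).

**Parallel algorithms.** Chen, Feldman and Karbasi (2019) and Ene, Nguyen and Vladu (2018) move all coordinates together and reach $1/2-\epsilon$ in $\tilde O(1/\epsilon)$ rounds. Both results apply to (P). For set functions, Li, Liu and Vondrák (2020) show that such algorithms exceed 1/2 when a uniformly random set falls well short of it. Graur, Gupta, Pittu and Svensson (2026) show that one round cannot reach 1/2.

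The closest result is that of Ene and Nguyen (2026). For set functions, they obtain $1/2-\epsilon$ with a constant expected number of *rounds* of value queries, and $O(\log(1/\epsilon))$ rounds on every run. The combination of a constant expected cost with a logarithmic worst-case cost thus appears in their work. Section 5.2 compares the results.

**Techniques.** Running a local method on an auxiliary objective is known as non-oblivious search (Filmus and Ward, 2014; Zhang et al., 2024). Local search in a central sub-box goes back to the smooth local search of Feige et al. (2011). Roughgarden and Wang (2018) treat the double greedy decision as an online learning problem. Our update is dual averaging (Nesterov, 2009) with a prediction of the next gradient (Rakhlin and Sridharan, 2013). The lower bound combines a resisting oracle (Nemirovski and Yudin, 1983) with vertex rounding in the style of Beck and Fiala (1981).

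## 3. Hardness Results

A deterministic algorithm cannot reach 1/2 with a fixed number of calls.

**Proposition 3.1 (Hardness).** *Let $K\ge1$ and $n\ge2^{26K+35}$. For every deterministic algorithm making at most $K$ oracle calls, there is a non-negative DR-submodular quadratic $f$ on $[0,1]^n$, with $f(x^*)>0$, on which the output has value at most $(\frac12-2^{-24K-31})f(x^*)$.*

Hence a deterministic $(1/2-\epsilon)$-approximation needs $\Omega(\log\min\{1/\epsilon,n\})$ calls.

## 4. A Local-Global Relation for the Box

Bian (2019, Section 3.3) calls a bound on the optimum in terms of an approximately stationary point a local-global relation. Ours uses the gradients at two fixed points, the *anchors* $\frac14$ and $\frac34$:

$$A:=\nabla f(\tfrac14),\qquad B:=\nabla f(\tfrac34),\qquad d:=\tfrac12(A+B),\qquad s:=\tfrac12(A-B)\ge0 .$$

Write a point of $[\frac14,\frac34]^n$ as $z=\frac12+\frac14\xi$ with $\xi\in[-1,1]^n$, and set

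$$\omega:=\nabla f(z)-d-s\xi,\qquad \|\xi\|_s^2:=\sum_i s_i\xi_i^2,\qquad \|\omega\|_*^2:=\sum_{i:\,s_i>0}\omega_i^2/s_i .$$

Since $B\le\nabla f(z)\le A$, we have $\omega_i=0$ whenever $s_i=0$.

### 4.1 Stationary Points Give a 1/2 Approximation

**Proposition 4.1 (Local-Global Relation).** *For all $z\in[\frac14,\frac34]^n$ and $o\in[0,1]^n$, with $\sigma:=2o-1$,*

$$2f(o)+f(0)+f(1)-4f(z)\ \le\ \langle\sigma-\xi,\ d+\tfrac12\omega\rangle .$$

To interpret this, define

$$\Phi(z):=f(z)+\langle d,z\rangle-2\sum_i s_i(z_i-\tfrac12)^2 .$$

The right-hand side above equals $2\langle\frac14+\frac o2-z,\nabla\Phi(z)\rangle$. Therefore every stationary point $z$ of the problem of maximizing $\Phi$ over $[\frac14,\frac34]^n$ satisfies $f(z)\ge V$.

### 4.2 A Stable Form of the Relation

Proposition 4.1 alone gives no fast algorithm, because $\nabla\Phi$ may change arbitrarily quickly. A slightly larger coefficient on $\omega$ produces two negative quadratic terms, which will replace smoothness in the analysis.

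**Proposition 4.2 (Stable Local-Global Relation).** *There is an absolute constant $\kappa\in(0,\frac12]$ such that, in the setting of Proposition 4.1,*

$$2f(o)+f(0)+f(1)-4f(z)\ \le\ \big\langle\sigma-\xi,\ d+(\tfrac12+\kappa)\omega\big\rangle-\frac\kappa2\big(\|\xi\|_s^2+\|\omega\|_*^2\big).$$

**Proof sketch.** Proposition 4.1 is a sum of concavity inequalities for $\Psi(u,v)=f(ou+(1-o)v)$. Let $U$ measure their slack. On a suitable product of boxes, $\Psi$ is within $O(U)$ of an affine function in each argument separately, with constants independent of $n$. This lets us bound the interaction of $u$ and $v$ by the weights $s$, as one bounds a non-negative matrix by its row and column sums. The result is $\|\xi\|_s^2=O(U)$ and $\langle\sigma-\xi,\omega\rangle\ge\frac12\|\omega\|_*^2-O(U)$. Adding small multiples of these two inequalities costs at most $U$.

## 5. Anchored-Ascent: An Exact 1/2 Approximation

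### 5.1 The Algorithm and Its Guarantee

Fix $\kappa$ as in Proposition 4.2, and let $\theta:=1/(1+\kappa^2)$.

> **Algorithm 1: Anchored-Ascent**
>
> 1. Evaluate $A$ and $B$, form $d$ and $s$, and set $p^0\leftarrow\kappa d$.
> 2. For $k=0,1,2,\dots$:
>    - $\xi^k\leftarrow\arg\max_{\xi\in[-1,1]^n}\ \langle\xi,p^k\rangle-\frac12\|\xi\|_s^2$;
>    - $z^k\leftarrow\frac12+\frac14\xi^k$;
>    - $\omega^k\leftarrow\nabla f(z^k)-d-s\xi^k$;
>    - $p^{k+1}\leftarrow(1+\kappa^2)\big(p^k+\kappa(\frac12+\kappa)\omega^k\big)+\kappa d$.

The maximization is explicit: $\xi_i^k$ is $p_i^k/s_i$ clipped to $[-1,1]$, or the sign of $p_i^k$ if $s_i=0$. An iteration takes one oracle call and $O(n)$ arithmetic operations.

**Theorem 5.1.** *For every $K\ge1$, the iterates of Algorithm 1 satisfy*

$$\sum_{k=0}^{K-1}\theta^k\,[V-f(z^k)]\ \le\ \frac{\theta^{K-1}}{2\kappa}\,\Delta. \tag{3}$$

*In particular:*

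1. *Draw $N$ with $\Pr[N=k]=(1-\theta)\theta^k$ and return $z^N$. This takes $2+\kappa^{-2}$ gradient evaluations in expectation, and*
$$\mathbb E f(z^N)\ \ge\ \tfrac12f(x^*)+\tfrac14[f(a)+f(b)].$$
2. *For $\epsilon\in(0,\frac12)$, the best of the first $O(\log(1/\epsilon))$ iterates has value at least $V-\epsilon\Delta$.*

**Proof sketch.** We sum Proposition 4.2 with weights $\theta^k$. The linear terms form the regret of dual averaging. This regret has one error term from shrinking the regularizer, proportional to $\|\xi^k\|_s^2$, and one from the unpredicted part of the gradient, proportional to $\|\omega^k\|_*^2$. The negative terms in Proposition 4.2 cancel both. Only the last regularizer remains, and it decays geometrically.

Branching on one coordinate removes the error deterministically.

**Corollary 5.2.** *For $n\ge2$, a deterministic algorithm finds $x$ with $f(x)\ge\frac12f(x^*)+\frac14[f(a)+f(b)]$ using $O(\log n)$ oracle calls.*

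Together with Proposition 3.1, this shows that the deterministic first-order complexity of a $(1/2-\epsilon)$-approximation for (P) is $\Theta(\log\min\{1/\epsilon,n\})$.

### 5.2 Comparison with Earlier Algorithms

| Algorithm | Guarantee | Cost |
|---|---|---|
| Bian (2019) | $V-5\delta/4$ | $2n$ one-dimensional maximizations |
| Buchbinder and Feldman (2024) | ratio $1/2-\epsilon$ | $O(n\log(n/\epsilon))$ function values |
| Chen et al. (2019); Ene et al. (2018) | ratio $1/2-\epsilon$ | $\tilde O(1/\epsilon)$ rounds of queries |
| Ene and Nguyen (2026), set functions | ratio $1/2-\epsilon$ | $O(1)$ expected and $O(\log(1/\epsilon))$ worst-case rounds of queries |
| Theorem 5.1(1) | $V$ in expectation | $O(1)$ expected calls |
| Theorem 5.1(2) | $V-\epsilon\Delta$ | $O(\log(1/\epsilon))$ calls |
| Corollary 5.2 | $V$ | $O(\log n)$ calls |

A round is a batch of queries, so a bound on rounds does not bound the number of gradients. Each round of Algorithm 1 contains a single gradient, apart from the two anchors. Its randomized guarantee also has no $\epsilon$.

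A gradient of a multilinear extension takes $2n$ evaluations of the extension. With exact access to the extension, Theorem 5.1 therefore gives an exact 1/2 approximation for non-negative submodular set functions from $O(n)$ expected evaluations in $O(1)$ expected rounds.

We do assume exact gradients, which DR-DoubleGreedy does not need. We make no claim for the model of Ene and Nguyen, where only set values are available. The constant $\kappa$ supplied by our proof is very small, and we have not tried to optimize it.

## 6. Conclusions

We have shown that the optimal guarantee for box-constrained DR-submodular maximization takes only a constant expected number of gradients, and we have determined its deterministic first-order complexity up to constants. Two questions remain: whether a practical value of $\kappa$ can be proved, and whether the result holds with sampled gradients.

## 7. Additional Proofs

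Sections 7.1–7.5 prove the upper bounds. Section 7.6 proves the lower bound and is independent of them.

### 7.1 A Lemma on Tangent Planes

Let $g$ be continuous and DR-submodular on $[0,1]^n$, and differentiable at a point $c\in(0,1)^n\cap[l,h]^n$. Let $T(u):=g(c)+\langle\nabla g(c),u-c\rangle$. The *gap of $g$ at $c$ on $[l,h]^n$* is

$$\delta:=(T-g)(l)+(T-g)(h).$$

Both summands are non-negative by (2).

**Lemma 7.1.** *If $c\le(l+2h)/3$, then $|g-T|\le2\delta$ on $[l,h]^n$.*

*Proof.* The function $E:=g-T$ is DR-submodular and $E(c)=0$. By (2), it is non-decreasing below $c$ and non-increasing above $c$. For $u\in[l,h]^n$, submodularity gives

$$E(u)\ge E(u\vee c)+E(u\wedge c)\ge E(h)+E(l)=-\delta .$$

Since $(u+2h)/3\ge c$, concavity along $h-u\ge0$ gives

$$0\ge E\big((u+2h)/3\big)\ge\tfrac13E(u)+\tfrac23E(h).$$

Hence $E(u)\le2\delta$. ∎

### 7.2 Proof of Proposition 4.1

Both Propositions 4.1 and 4.2 are continuous in $o$, so we assume $o\in(0,1)^n$. Put $G:=\nabla f(z)$ and

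$$\Psi(u,v):=f\big(ou+(1-o)v\big),\qquad u,v\in[0,1]^n .$$

By (1), $\Psi$ is DR-submodular in its $2n$ variables. It is differentiable whenever $u$ or $v$ is interior. Also $\Psi(u,u)=f(u)$ and $\Psi(1,0)=f(o)$. Let

$$\gamma:=\nabla f\big(oz+\tfrac14(1-o)\big),\qquad\text{so that } B\le\gamma\le A .$$

**Reflection.** Replace $f$, $o$, $z$ by $f(1-\cdot)$, $1-o$, $1-z$. This preserves all assumptions. It turns $\Psi(u,v)$ into $\Psi(1-v,1-u)$ and $(A,B)$ into $(-B,-A)$. It fixes $s$ and changes the signs of $d,G,\xi,\omega,\sigma$. Every statement we prove therefore has a valid *mirror image*.

Define

$$\begin{aligned}
\delta_1&:=\Psi(1,\tfrac14)+\Psi(1,\tfrac34)-f(o)-f(1),\\
\delta_2&:=f(\tfrac34)+\tfrac14\langle o,B\rangle-\Psi(1,\tfrac34),\\
\delta_3&:=2\Psi(z,\tfrac14)+\tfrac14\langle o,(1-2\xi)\gamma\rangle-\Psi(1,\tfrac14)-f(\tfrac14).
\end{aligned}$$

All three are non-negative:

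- $\delta_1\ge0$ by concavity of $\lambda\mapsto\Psi(1,\lambda)$;
- $\delta_2$ is the gap of $\Psi(\cdot,\frac34)$ at $\frac34$ on $[\frac34,1]^n$;
- $\delta_3$ is the gap of $\Psi(\cdot,\frac14)$ at $z$ on $[\frac14,1]^n$.

By (2), $\Psi(z,\frac14)\le f(z)-\frac14\langle1-o,(1+\xi)G\rangle$. Adding the three definitions and using this bound,

$$\begin{aligned}
f(o)+f(1)+\delta_1+\delta_2+\delta_3\ \le\ &2f(z)+f(\tfrac34)-f(\tfrac14)\\
&+\tfrac14\langle o,B+(1-2\xi)\gamma\rangle-\tfrac12\langle1-o,(1+\xi)G\rangle .
\end{aligned}$$

Now add the mirror image of this inequality. The values $f(\frac14)$ and $f(\frac34)$ cancel. The vector paired with $o$ becomes

$$\tfrac14B+\tfrac14(1-2\xi)\gamma+\tfrac12(1-\xi)G=(1-\xi)(d+\tfrac12\omega)-\beta,$$

where

$$\beta:=\tfrac14\big[\xi^2(\gamma-B)+(1-\xi)^2(A-\gamma)\big]\ \ge0 .$$

To check this identity, substitute $d+\frac12\omega=\frac12G+\frac14(1-\xi)A+\frac14(1+\xi)B$.

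The vector paired with $1-o$ is the mirror image of the one paired with $o$. Moreover, $o(1-\xi)-(1-o)(1+\xi)=\sigma-\xi$. Let $U\ge0$ be the sum of $\delta_1+\delta_2+\delta_3+\langle o,\beta\rangle$ and its mirror image. We obtain

$$2f(o)+f(0)+f(1)-4f(z)\ \le\ \langle\sigma-\xi,d+\tfrac12\omega\rangle-U. \tag{4}$$

This proves the proposition. ∎

### 7.3 Proof of Proposition 4.2

We keep the notation of Section 7.2. Note that $U$ is invariant under reflection.

**Lemma 7.2 (Stability).** *There is an absolute constant $C\ge1$ such that*

$$\|\xi\|_s^2\le CU\qquad\text{and}\qquad\langle\sigma-\xi,\omega\rangle\ge\tfrac12\|\omega\|_*^2-CU .$$

Given the lemma, take $\kappa:=1/(2C)$. Then

$$U\ \ge\ \kappa\|\xi\|_s^2+\kappa\big(\tfrac12\|\omega\|_*^2-\langle\sigma-\xi,\omega\rangle\big).$$

Substituting this in (4) proves Proposition 4.2.

*Proof of Lemma 7.2.* Write $X\lesssim Y$ if $X\le Y+cU$ for an absolute constant $c$. Write $X\approx Y$ if this holds in both directions.

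Call a function *flat* on a box if it differs from an affine function by at most $cU$ on that box. We say it has *slope* $w$ if that affine function can be chosen with gradient $w$. If a linear identity among function values holds for all affine functions, and its coefficients have bounded total absolute value, then it holds up to $\approx$ for flat functions. The same is true when the sums are integrals.

**Step 1: Five flat slices.** Subtract from $\lambda\mapsto\Psi(1,\lambda)$ its chord on $[0,1]$, and call the result $\varphi$. Concavity gives

$$\varphi(\tfrac12)\le\varphi(\tfrac14)+\varphi(\tfrac34)=\delta_1 .$$

So the gap of $\Psi(1,\cdot)$ at $\frac12$ on $[0,1]^n$, which equals $2\varphi(\frac12)$, is at most $2\delta_1$. Apply Lemma 7.1 to this gap, to $\delta_2$ and to $\delta_3$. Together with mirror images, this gives:

- **(a)** $\Psi(1,\cdot)$ and $\Psi(\cdot,0)$ are flat on $[0,1]^n$.
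- **(b)** $\Psi(\cdot,\frac34)$ is flat on $[\frac34,1]^n$, with slope $oB$.
- **(c)** $\Psi(\cdot,\frac14)$ is flat on $[\frac14,1]^n$, with slope $o\gamma$, and $\Psi(\frac34,\cdot)$ is flat on $[0,\frac34]^n$.

**Step 2: On $[\frac34,1]^n\times[0,\frac34]^n$, $\Psi$ is flat in each argument.** For $u\in[\frac34,1]^n$, let

$$N_1(u):=3\Psi(u,\tfrac14)-2\Psi(u,0)-\Psi(u,\tfrac34).$$

Let $T$ be the tangent of $g=\Psi(u,\cdot)$ at $\frac14$. Then $N_1(u)=2(T-g)(0)+(T-g)(\frac34)$. So $N_1(u)$ is non-negative and bounds the gap of $g$ at $\frac14$ on $[0,\frac34]^n$.

By (a)–(c), $N_1$ is flat and $N_1(\frac34)\approx N_1(1)\approx0$. Hence

$$0\le N_1(u)\le N_1(u)+N_1(\tfrac74-u)\approx N_1(\tfrac34)+N_1(1)\approx0 .$$

By Lemma 7.1, $\Psi(u,\cdot)$ is flat on $[0,\frac34]^n$, uniformly in $u$.

For $v\in[0,\frac34]^n$, let

$$N_2(v):=2\Psi(\tfrac78,v)-\Psi(\tfrac34,v)-\Psi(1,v).$$

This is the gap of $\Psi(\cdot,v)$ at $\frac78$ on $[\frac34,1]^n$. It is flat in $v$ by what we just proved, and $N_2(0)\approx N_2(\frac34)\approx0$ by (a) and (b). Hence

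$$0\le N_2(v)\le N_2(v)+N_2(\tfrac34-v)\approx0 .$$

By Lemma 7.1, $\Psi(\cdot,v)$ is flat on $[\frac34,1]^n$, uniformly in $v$.

**Step 3: The anchors determine the slopes.** For $t\in[0,1]^n$ and $v\in[0,\frac34]^n$, define

$$Q(t,v):=4\big[\Psi(\tfrac34+\tfrac t4,v)-\Psi(\tfrac34,v)\big].$$

By Step 2, $Q$ is flat in each argument. By (b) and (c), $Q(t,\frac34)\approx\langle to,B\rangle$ and $Q(t,\frac14)\approx\langle to,\gamma\rangle$. Using (a) and then flatness in $v$,

$$\Psi(t,0)-\Psi(0,0)\approx Q(t,0)\approx\tfrac32Q(t,\tfrac14)-\tfrac12Q(t,\tfrac34)\approx\big\langle to,\ \gamma+\tfrac12(\gamma-B)\big\rangle. \tag{5}$$

On the other hand, (a) and (2) give

$$\Psi(t,0)-\Psi(0,0)\approx4\big[\Psi(\tfrac t4,0)-\Psi(0,0)\big]\ge\langle to,A\rangle .$$

Therefore $\langle to,A-\gamma\rangle\lesssim\frac12\langle to,\gamma-B\rangle$.

Take $t$ to be the indicator of $\{i:\xi_i>\frac12\}$. On this set $\gamma_i-B_i\le16\beta_i$, and outside it $A_i-\gamma_i\le16\beta_i$. Since $\langle o,\beta\rangle\le U$, we conclude that

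$$\langle o,A-\gamma\rangle\approx0. \tag{6}$$

We have $s\xi^2\le2\beta+\frac12(A-\gamma)$, so $\langle o,s\xi^2\rangle\approx0$. Adding the mirror image proves the first claim of the lemma:

$$\|\xi\|_s^2\approx0. \tag{7}$$

Because $A\ge\gamma$, (6) allows us to replace $\gamma$ by $A$ in (c) and in (5). Thus $\Psi(\cdot,\frac14)$ has slope $oA$, and $\Psi(\cdot,0)$ has slope $o(A+s)$. The mirror images of these statements are

$$\Psi(\tfrac34,\cdot)\text{ has slope }(1-o)B,\qquad\Psi(1,\cdot)\text{ has slope }(1-o)(B-s), \tag{8}$$

and both hold on $[0,\frac34]^n$. Finally,

$$Q(t,\tfrac12)\approx\tfrac12\big[Q(t,\tfrac14)+Q(t,\tfrac34)\big]\approx\langle to,d\rangle. \tag{9}$$

**Step 4: Bounding the interaction.** For $t\in[0,1]^n$ and $y\in[-1,1]^n$, let

$$I(t,y):=Q(t,\tfrac12)-Q(t,\tfrac12+\tfrac y4).$$

This function is flat in each argument, and $I(t,0)=0$. By (1), it is non-decreasing in $y$, and for $y\ge0$ it is non-decreasing in $t$. From (b), (9) and (8),

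$$I(t,1)\approx\langle o,st\rangle,\qquad I(1,y)\approx\langle1-o,sy\rangle. \tag{10}$$

Suppose $y\ge0$. Let $t^\lambda$ and $y^\mu$ be the indicators of $\{i:t_i>\lambda\}$ and $\{i:y_i>\mu\}$. Then $t=\int_0^1t^\lambda\,d\lambda$ and $y=\int_0^1y^\mu\,d\mu$. Flatness in each argument gives

$$I(t,y)\approx\int_0^1\!\!\int_0^1I(t^\lambda,y^\mu)\,d\mu\,d\lambda .$$

Bound the integrand by $I(t^\lambda,1)$ when $\mu\le\lambda$, and by $I(1,y^\mu)$ otherwise. By (10),

$$\begin{aligned}
I(t,y)&\lesssim\int_0^1\lambda\,\langle o,st^\lambda\rangle\,d\lambda+\int_0^1\mu\,\langle1-o,sy^\mu\rangle\,d\mu\\
&=\tfrac12\langle o,st^2\rangle+\tfrac12\langle1-o,sy^2\rangle .
\end{aligned}$$

Also $I(t,\xi)\le I(t,|\xi|)$ and $-I(t,\xi)\approx I(t,-\xi)\le I(t,|\xi|)$. Taking $y=|\xi|$ and using (7),

$$|I(t,\xi)|\lesssim\tfrac12\langle o,st^2\rangle. \tag{11}$$

**Step 5: The gradient at $z$.** Let $\nu:=G-d$, so that $|\nu|\le s$ and $\omega=\nu-s\xi$. Put

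$$R(t):=\langle to,G\rangle-Q(t,z).$$

For $u\ge\frac34$, the point $ou+(1-o)z$ lies above $z$. So (2) shows that $R$ is non-decreasing, and therefore $0=R(0)\le R(t)\le R(1)$. By (9) and (10),

$$R(t)\approx\langle to,\nu\rangle+I(t,\xi),\qquad R(1)\approx\langle o,\nu\rangle+\langle1-o,s\xi\rangle .$$

Combining with (11),

$$\langle to,\nu\rangle-\tfrac12\langle o,st^2\rangle\lesssim R(1),\qquad-\langle to,\nu\rangle-\tfrac12\langle o,st^2\rangle\lesssim0 .$$

Use $t_i=\max\{\nu_i,0\}/s_i$ in the first inequality and $t_i=\max\{-\nu_i,0\}/s_i$ in the second, with $t_i=0$ if $s_i=0$. Their sum is

$$\tfrac12\sum_{i:\,s_i>0}o_i\nu_i^2/s_i\ \lesssim\ \langle o,\nu\rangle+\langle1-o,s\xi\rangle .$$

Adding the mirror image gives $\frac12\|\nu\|_*^2\lesssim\langle\sigma,\nu-s\xi\rangle=\langle\sigma,\omega\rangle$. Hence

$$\tfrac12\|\omega\|_*^2=\tfrac12\|\nu\|_*^2-\langle\xi,\omega\rangle-\tfrac12\|\xi\|_s^2\ \lesssim\ \langle\sigma-\xi,\omega\rangle .$$

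This is the second claim of the lemma. ∎

### 7.4 Proof of Theorem 5.1

Take $o=x^*$ and $\sigma=2x^*-1$. Define

$$r^k:=d+(\tfrac12+\kappa)\omega^k,\qquad w^k:=\kappa(\tfrac12+\kappa)\omega^k,\qquad Y^k:=\kappa\sum_{j<k}\theta^jr^j .$$

Induction on the update rule gives $\theta^kp^k=Y^k+\kappa\theta^kd$. Consequently $Y^{k+1}=\theta^k(p^k+w^k)$. For $k\ge-1$, let

$$M_k:=\max_{\xi\in[-1,1]^n}\ \langle\xi,Y^{k+1}\rangle-\tfrac12\theta^k\|\xi\|_s^2 ,$$

so that $M_{-1}=0$.

For every $\xi\in[-1,1]^n$, optimality of $\xi^k$ implies

$$\langle\xi,p^k\rangle-\tfrac12\|\xi\|_s^2\le\langle\xi^k,p^k\rangle-\tfrac12\|\xi^k\|_s^2-\tfrac12\|\xi-\xi^k\|_s^2 .$$

Since $w_i^k=0$ when $s_i=0$, and $\frac12+\kappa\le1$, Young's inequality gives

$$\langle\xi-\xi^k,w^k\rangle\le\tfrac12\|\xi-\xi^k\|_s^2+\tfrac12\kappa^2\|\omega^k\|_*^2 .$$

Add these two inequalities, multiply by $\theta^k$, and maximize over $\xi$. Using $\theta^{k-1}-\theta^k=\kappa^2\theta^k$ in the second line,

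$$\begin{aligned}
M_k&\le\langle\xi^k,Y^{k+1}\rangle-\tfrac12\theta^k\|\xi^k\|_s^2+\tfrac12\kappa^2\theta^k\|\omega^k\|_*^2\\
&\le M_{k-1}+\kappa\theta^k\Big[\langle\xi^k,r^k\rangle+\frac\kappa2\big(\|\xi^k\|_s^2+\|\omega^k\|_*^2\big)\Big].
\end{aligned}$$

Sum over $k<K$ and use $M_{K-1}\ge\langle\sigma,Y^K\rangle-\frac12\theta^{K-1}\|\sigma\|_s^2$. This yields

$$\sum_{k<K}\theta^k\Big[\langle\sigma-\xi^k,r^k\rangle-\frac\kappa2\big(\|\xi^k\|_s^2+\|\omega^k\|_*^2\big)\Big]\le\frac{\theta^{K-1}}{2\kappa}\|\sigma\|_s^2 .$$

By Proposition 4.2, the bracket is at least $4[V-f(z^k)]$. By (2),

$$\|\sigma\|_s^2\le\tfrac12\langle1,A-B\rangle\le2\big[f(\tfrac14)-f(0)+f(\tfrac34)-f(1)\big]\le4\Delta .$$

This proves (3).

For part 1, let $K\to\infty$ in (3). The series converges because $f$ is bounded, and we get $\mathbb Ef(z^N)\ge V$. Computing $z^N$ takes $N+2$ gradients, and $\mathbb EN=\theta/(1-\theta)=\kappa^{-2}$.

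For part 2, the weights in (3) sum to at least 1. So some $k<K$ satisfies $V-f(z^k)\le\theta^{K-1}\Delta/(2\kappa)$, which is at most $\epsilon\Delta$ for $K=O(\log(1/\epsilon))$. ∎

### 7.5 Proof of Corollary 5.2

Let $M:=\max_i\max\{A_i,-B_i\}\ge0$. After a reflection if necessary, $M=A_i$ for some $i$. Run Theorem 5.1(2) with $\epsilon=1/(96n)$ on each of the boxes

$$\mathcal X_1:=\{x\in[0,1]^n:x_i\ge\tfrac14\},\qquad\mathcal X_2:=\{x\in[0,1]^n:x_i\le\tfrac14\}.$$

Return the best of the two outputs and the two anchors. This takes $O(\log n)$ calls. Let $V_j$ and $\Delta_j$ denote $V$ and $\Delta$ for the box $\mathcal X_j$.

**Case 1: $M\le\Delta/(3n)$.** By concavity and (2),

$$\tfrac34f(x^*)+\tfrac14f(1)\le f(\tfrac14+\tfrac34x^*)\le f(\tfrac14)+\tfrac34nM .$$

Averaging with the mirror image gives

$$\tfrac12\big[f(\tfrac14)+f(\tfrac34)\big]\ge V+\tfrac14\Delta-\tfrac34nM\ge V .$$

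So one of the anchors suffices.

**Case 2: $M>\Delta/(3n)$.** Let $\ell:=f(x^*)-f(x^*\vee\frac14e_i)$.

Suppose $\ell\le M/16$. The lower corner of $\mathcal X_1$ satisfies $f(\frac14e_i)\ge f(0)+M/4$ by (2). Hence $\Delta_1\le\Delta$ and $V_1\ge V-\ell/2+M/16\ge V+M/32$.

Suppose instead $\ell>M/16$. Then $t:=\frac14-x_i^*\in(0,\frac14]$, and $x^*\in\mathcal X_2$. The upper corner $w=1-\frac34e_i$ of $\mathcal X_2$ lies above $x^*$, so (1) gives $f(w+te_i)-f(w)\le-\ell$. Concavity along $e_i$ then gives $f(1)-f(w)\le-3\ell$. Hence $\Delta_2\le\Delta$ and $V_2\ge V+3\ell/4\ge V+M/32$.

In both situations, one of the two runs returns a value of at least $V+M/32-\Delta/(96n)\ge V$. ∎

### 7.6 Proof of Proposition 3.1

The notation of this section is local. Let $q:=K+1$. We construct a weighted bipartite graph whose vertices carry $q$ label bits, such that each gradient reveals only one further bit.

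**The graph.** Let $J$ be the $q\times q$ tridiagonal matrix with 3 on the diagonal and 1 next to it. For $u,v\in\{\pm1\}^q$, put

$$W(u,v):=2^{u^\top Jv}\le32^q,\qquad Z:=\sum_{u,v}W(u,v)\le128^q .$$

A *class* is a pair $(\sigma,u)\in\{\pm1\}\times\{\pm1\}^q$. Draw two classes $c=(\sigma,u)$ and $c'=(-\sigma,v)$ with probability

$$\frac{W(u,v)}{2Z}\Big(1+\frac{\sigma(u_q-v_q)}4\Big).$$

The pair $(c,c')$ is exchangeable. Let $\pi$ be the law of $c$. For functions on classes, set

$$\langle\phi,\psi\rangle_\pi:=\mathbb E[\phi(c)\psi(c)],\qquad(P\phi)(c):=\mathbb E[\phi(c')\mid c].$$

For $k\le q$, let $\mathcal F_k$ be the space of functions that depend only on $u_1,\dots,u_k$.

**Lemma 7.3.** *Let $\alpha:=64^{-q}$ and $\rho:=\mathbb E[\sigma(u_1-v_1)]$. Then:*

1. *$P\mathcal F_k\subseteq\mathcal F_{k+1}$ for $k<q$;*
2. *$\langle\phi,P\phi\rangle_\pi\ge\alpha\langle\phi,\phi\rangle_\pi$ for $\phi\in\mathcal F_q$;*
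3. *$|\rho|\ge512^{-q}$.*

*Proof.* (1) Given $c$, the bits $v_j$ are independent. For $j<q$, the law of $v_j$ is proportional to $2^{v_j(Ju)_j}$, which depends only on $u_1,\dots,u_{j+1}$.

(2) The matrix $W$ is the entrywise product of $W_1(u,v)=2^{u^\top v}$ and $W_2(u,v)=2^{u^\top(J-\mathrm{Id})v}$. The first is a tensor power of $\left(\begin{smallmatrix}2&1/2\\1/2&2\end{smallmatrix}\right)$, so $W_1\succeq\mathrm{Id}$. The matrix $J-\mathrm{Id}$ is positive semidefinite by diagonal dominance. So $W_2$ is the entrywise exponential of a Gram matrix, and is positive semidefinite with diagonal entries at least 1. The Schur product theorem now gives $W\succeq\mathrm{Id}$.

The pair $(u,v)$ has law $W/Z$, and the row sums of $W$ are at most $64^q$. Therefore

$$\langle\phi,P\phi\rangle_\pi\ge\frac1Z\sum_u\phi(u)^2\ge\alpha\langle\phi,\phi\rangle_\pi .$$

(3) Summing over $\sigma$ gives

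$$4Z\rho=\sum_{u,v}W(u,v)(u_1-v_1)(u_q-v_q).$$

For $j<q$, a direct calculation shows

$$\sum_{u_j,v_j}(u_j-v_j)\,2^{3u_jv_j+u_jv_{j+1}+u_{j+1}v_j}=-\tfrac{15}{32}(u_{j+1}-v_{j+1}).$$

Apply this for $j=1,\dots,q-1$, and use $\sum_{u_q,v_q}(u_q-v_q)^22^{3u_qv_q}=1$. We get $4Z\rho=(-15/32)^{q-1}$, so $|\rho|\ge4^{-q}128^{-q}$. ∎

**The objective on classes.** Set $\tau:=\alpha\rho/4$ and $\eta:=\alpha\rho^2/32$. Then $|\tau|\le1$ and $2^{-24q-5}\le\eta\le\frac13$. For a function $y$ from classes to $[0,1]$, define

$$H(y):=\mathbb E\big[(2+\tau(u_1-v_1))\,y(c)\,(1-y(c'))\big].$$

The weights $2+\tau(u_1-v_1)$ lie in $[0,4]$. So $H$ is a non-negative DR-submodular quadratic, and it is 8-Lipschitz in $L^1(\pi)$.

Put $\phi:=y-\frac12$ and $\zeta:=u_1-Pu_1\in\mathcal F_2$. By exchangeability,

$$H(y)=\tfrac12+\tau\langle\zeta,\phi\rangle_\pi-2\langle\phi,P\phi\rangle_\pi .$$

Let $y^+$ be the indicator of $\sigma=1$. Then

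$$H(y^+)=1+\tau\rho/2=1+4\eta. \tag{12}$$

For $y\in\mathcal F_q$, Lemma 7.3(2) and $|\zeta|\le2$ give

$$H(y)\le\tfrac12+2|\tau|\,\|\phi\|_\pi-2\alpha\|\phi\|_\pi^2\le\tfrac12+\frac{\tau^2}{2\alpha}=\tfrac12+\eta. \tag{13}$$

**The adversary.** The final objective is

$$f(x):=H(\bar x),\qquad\bar x(c):=\langle w_c,x\rangle/\pi(c),$$

for vectors $w_c\in\mathbb R_+^n$ with $\sum_cw_c=\frac1n$ and $\langle w_c,1\rangle=\pi(c)$. Every such $f$ is a non-negative DR-submodular quadratic, and

$$\nabla f(x)=\sum_c\big(\tau\zeta-4P(\bar x-\tfrac12)\big)(c)\;w_c. \tag{14}$$

The adversary chooses the vectors $w_c$ gradually. For $0\le k\le q$, a *cell of level $k$* is the set of classes with given $u_1,\dots,u_k$. Cells of level $q+1$ are single classes. Each cell $\Gamma$ receives a vector $w_\Gamma$, which will be the sum of $w_c$ over its classes. The cell of level 0 receives the constant vector $\frac1n$.

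Let $x^0:=1$. Let $x^1,\dots,x^K$ be the queries, padded if necessary, and let $x^q$ be the output. Once $x^k$ is known, for $k=0,\dots,q$, the adversary splits each level-$k$ cell $\Gamma$ into its two subcells $\Gamma'$ and $\Gamma''$. It takes $w_{\Gamma'}$ to be a vertex of

$$\Big\{w:\ 0\le w\le w_\Gamma,\ \ \langle w,x^j\rangle=\frac{\pi(\Gamma')}{\pi(\Gamma)}\langle w_\Gamma,x^j\rangle\ \text{ for }j=0,\dots,k\Big\},$$

and sets $w_{\Gamma''}:=w_\Gamma-w_{\Gamma'}$. This polytope is non-empty, because it contains a multiple of $w_\Gamma$.

All splits from level $k$ onward preserve the averages of $x^k$. So $\bar x^k\in\mathcal F_k$, and its values are determined by the level-$k$ vectors. For $1\le k\le K$, Lemma 7.3(1) and (14) show that $f(x^k)$ and $\nabla f(x^k)$ are determined by the level-$(k+1)$ vectors. The adversary can therefore answer each query consistently with the final $f$. By (13), the output satisfies $f(x^q)\le\frac12+\eta$.

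**The optimum.** At a vertex of the polytope, at most $k+1$ coordinates lie strictly between their bounds. There are fewer than $2^{q+1}$ splits. Hence all but at most $(q+1)2^{q+1}$ coordinates place their whole weight in one class.

Let $o$ be the indicator of the coordinates whose whole weight lies in classes with $\sigma=1$. Then $\|\bar o-y^+\|_{L^1(\pi)}\le(q+1)2^{q+1}/n$. Since $n\ge2^{26q+9}$, equation (12) and the Lipschitz bound give $f(o)\ge1+3\eta$. The ratio achieved by the algorithm is thus at most

$$\frac{1/2+\eta}{1+3\eta}\ \le\ \frac12-\frac\eta4\ \le\ \frac12-2^{-24K-31}.$$

This proves the proposition. ∎
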